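\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rel}{\R_{\mathrm{e}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\IA}{\mathit{IA}}

\begin{document}

\title{Exp-Definable Integrals and Significativity over Probability Matrices in Time Polynomial in the Number of Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The significativity of an agreement value over probability matrices is the normalised volume of a sublevel set of the agreement measure. Monte Carlo sampling estimates it at a cost that is exponential in the number of correct digits. We show that polynomial time suffices for a wide class of measures. Fix a function $\sigma$ and an integrable function $w\geq 0$ on $\R^N$, both first-order definable without parameters from $+$, $\cdot$, $<$, $\exp$, and $\arctan$. Then a deterministic algorithm evaluates $c\mapsto\int_{\{\sigma<c\}}w$, up to an error $2^{-b}$ in the threshold and in the value, in time polynomial in $b$ and in the length of $c$. Neither boundedness nor smoothness is assumed. Hence, every absolutely convergent integral of a function so definable, and every exponential period over the algebraic numbers, is a polynomial-time computable number. For Cohen's $\kappa$, Scott's $\pi$, Yule's $Y$, and information agreement, with a fixed number of classes, no error in the threshold is needed. In contrast, the result fails for some polynomial-time computable o-minimal measures unless $\#\mathrm{P}_1\subseteq\mathrm{FP}$.
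\end{abstract}

\section{Introduction}

Cohen's $\kappa$~\cite{Cohen} and information agreement ($\IA$)~\cite{CFG} condense the joint behaviour of two classifiers into one number. The scales used to read such numbers, like that of Landis and Koch~\cite{LK}, have conventional boundaries. Casagrande, Fabris, Girometti, and Pagliarini~\cite{CFGP} proposed to rate a value $c$ of a measure $\sigma$ by its \emph{significativity} $\rho_{\sigma,n}(c)$, the fraction of the $n\times n$ probability matrices whose agreement is lower than $c$. The idea is close to the volume test of Diaconis and Efron~\cite{DE}. The index is well defined for every o-minimal measure, and it is observed in~\cite{CFGP} that the usual measures are definable in the real field with exponentiation.

For the evaluation of the index, \cite{CFGP} relies on the Monte Carlo method, which needs about $4^b$ samples to deliver $b$ bits. High precision is needed in ordinary cases. With five classes, all the values of $\kappa$ in the top band of the Landis--Koch scale have significativities within $1.2\cdot10^{-10}$ of each other (Example~\ref{ex:tail}). It is therefore natural to ask whether the definability that makes the index meaningful also makes it efficiently computable.

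Being able to evaluate the measure is not enough. Friedman and Ko showed that integrating polynomial-time computable functions, even smooth ones, is as hard as counting~\cite{Friedman,Ko}. The closest positive result is due to Lairez, Mezzarobba, and Safey El Din~\cite{LMS}, who compute the volume of a fixed compact basic semi-algebraic set in time quasi-linear in $b$ (see also~\cite{RW}). Their method rests on Picard--Fuchs equations, so it concerns algebraic measures such as $\kappa$ and does not apply to $\IA$. For more general definable sets, the volume algorithms known to us are based on sampling and are exponential in $b$~\cite{Koiran,KM}.

This work answers the question for all the measures that are first-order definable, without parameters, from the ordered field operations, $\exp$, and $\arctan$. The uniform distribution can also be replaced by any integrable density $w$ definable in the same way. For fixed $\sigma$ and $w$, let $\rho(c)=\int_{\{\sigma<c\}}w$. Theorem~\ref{thm:main} gives a deterministic algorithm that returns a rational number $q$ with
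\[
\rho(c-2^{-b})-2^{-b}\leq q\leq\rho(c+2^{-b})+2^{-b}
\]
in time polynomial in $b$ and in the length of the rational number $c$. The definitions may contain quantifiers and nested exponentials. The density and its support may be unbounded, and the integral may converge as slowly as $\int_2^\infty dx/(x\log^2x)$.

The theorem has two main consequences. First, for $\kappa$, $\IA$, and other classical measures, both the significativity and the boundaries of the scale that it induces can be computed in polynomial time (Corollary~\ref{cor:scale}). Second, every absolutely convergent definable integral is a polynomial-time computable number. By a theorem of Commelin, Habegger, and Huber~\cite{CHH}, this covers the exponential periods over the algebraic numbers (Corollary~\ref{cor:periods}). In all these statements the dimension is fixed, and the degree of the polynomial depends on the definitions. We also show that o-minimality alone does not give the result unless $\#\mathrm{P}_1\subseteq\mathrm{FP}$ (Theorem~\ref{thm:hard}).

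The proof has three steps, each of which builds on earlier ideas. We turn an improper integral into the volume of a bounded set by a version for families of Rosenlicht's asymptotic integration~\cite{Rosenlicht}. We then replace that set by a semi-algebraic set of size polynomial in $b$. This step uses the fact that logarithms suffice to eliminate quantifiers~\cite{DMM94,MM}, and the truncation of transseries~\cite{DMM97}; related residue fields are studied in~\cite{KK}. Finally, we measure the semi-algebraic set by a quadrature whose nodes move with the remaining variables. Its one-dimensional part follows the analytic parametrisations of Yomdin~\cite{Yomdin} and of Binyamini and Novikov~\cite{BN}. Preparation theorems with exponentials, aimed at Diophantine applications, are developed in~\cite{BCN}; we do not use them.

Section~\ref{sec:notions} fixes the notation and states the known results that we need. Section~\ref{sec:sa} integrates semi-algebraic functions, and Section~\ref{sec:approx} approximates definable sets by semi-algebraic ones. Section~\ref{sec:main} proves the main theorem and its consequences, Section~\ref{sec:limits} studies its limits, and Section~\ref{sec:conclusion} concludes. Two model-theoretic lemmas are proved in the appendices.

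\section{Basic Notions and Notation}\label{sec:notions}

We write $\|\cdot\|$ for the maximum norm, $B(x,r)$ for the closed cube with centre $x$ and radius $r$, and $A^r$ for $\bigcup_{x\in A}B(x,r)$. The Lebesgue measure is $V$, and $\mathbf{1}_A$ is the indicator function of $A$. Time is counted in bit operations. A real number is \emph{polynomial-time computable} if it can be approximated within $2^{-b}$ in time polynomial in $b$.

For $\sigma:\R^N\to\R$ and an integrable $w:\R^N\to\R_{\geq0}$, we set
\[
\rho^w_\sigma(c)=\int_{\{x\,|\,\sigma(x)<c\}}w(x)\,dx.
\]
By dropping the last entry, we identify the $n\times n$ probability matrices with the points of $\Delta=\{x\in\R^N_{\geq0}\,|\,\sum_ix_i\leq1\}$, where $N=n^2-1$. An agreement measure is a function on $\Delta$, which we extend by $0$ wherever it is undefined. The significativity $\rho_{\sigma,n}$ of~\cite{CFGP} is $\rho^w_\sigma$ for $w=N!\,\mathbf{1}_\Delta$.

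\begin{example}\label{ex:tail}
The off-diagonal mass $s$ of a uniform probability matrix has distribution $\mathrm{Beta}(n^2-n,n)$, and $\kappa\leq1-s$. Thus, for $0\leq c\leq1$,
\[
1-\rho_{\kappa,n}(c)\leq\binom{n^2-1}{n-1}(1-c)^{n^2-n}.
\]
For $n=5$ and $c=0.8$, the bound is lower than $1.2\cdot10^{-10}$.
\end{example}

\subsection{Definability}

Let $\Rel=(\R,+,\cdot,<,\exp,\arctan)$. Unless otherwise stated, \emph{definable} means definable in $\Rel$ without parameters. This structure is a reduct of $\R_{\mathrm{an},\exp}$, so it is o-minimal~\cite{DMM94}. We freely use $C^1$ cell decomposition, dimension, and uniform finiteness~\cite{Dries}. The next estimate is standard.

\begin{lemma}\label{lem:tube}
For every definable family $(A_c)_c$ of subsets of $\R^d$, there is a constant $C$ such that $V((A_c^r\setminus A_c)\cap[0,1]^d)\leq Cr$ for all $c$ and all $r>0$.
\end{lemma}
\begin{proof}
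Obtain $A_c^r$ by thickening $A_c$ in one coordinate direction at a time. By uniform finiteness, each intermediate set meets each line parallel to an axis in at most $\nu$ intervals and points, with $\nu$ independent of $c$ and $r$. Each step adds a length of at most $2\nu r$ to every line in its direction. By Fubini's theorem, $C=2d\nu$ works.
\end{proof}

\subsection{Known Results}

A \emph{description} of a semi-algebraic set is a quantifier-free formula whose polynomials have integer coefficients and are written in dense form.

\begin{itemize}
\item[(F1)] For a fixed total number of variables, quantifier elimination over the real field takes polynomial time. So does the construction of a cylindrical decomposition adapted to given sets, together with descriptions of its cells~\cite{Collins,BPR}.
\end{itemize}

Let $\R_0=(\R,+,\cdot,<,\exp|_{[0,1]},\arctan|_{[0,1]})$. It is o-minimal and polynomially bounded, with rational exponents. It defines the unrestricted $\arctan$, as well as $\exp|_{[-k,k]}$ and $\log|_{[1/k,k]}$ for each positive integer $k$. Let $L_0$ be the language with $<$ and a symbol for each function definable without parameters in $\R_0$, and let $T_0$ be the $L_0$-theory of $\R_0$. We put $\log s=0$ for $s\leq0$.

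In an ordered field, $f\preceq g$ means that $|f|\leq k|g|$ for some integer $k$. We write $f\asymp g$ if $f\preceq g\preceq f$, and $f\prec g$ if $g\preceq f$ fails.

\begin{itemize}
\item[(F2)] In $\R_0$, every formula is equivalent to an existential formula in the language of ordered rings with the two restricted functions. This is Wilkie's first main theorem~\cite{Wilkie} for the Pfaffian chain $e^x$, $1/(1+x^2)$, $\arctan x$.
\item[(F3)] In the language $L_0\cup\{\exp,\log\}$, the theory of $\Rel$ eliminates quantifiers and has a universal axiomatisation~\cite{DS}. In particular, the definable closure of a set is its closure under terms.
\item[(F4)] Let $F\subseteq E$ be models of $T_0$, with $E$ generated over $F$ by $k$ elements. For all non-zero $g_0,\dots,g_k\in E$, there are integers $e_i$, not all zero, and $s\in F$ with $\prod_ig_i^{e_i}\asymp s$. This is the valuation inequality~\cite{Wilkie,Dries97}.
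\item[(F5)] The field $\T$ of logarithmic-exponential transseries is an elementary extension of $\R_{\mathrm{an},\exp}$. It is a truncation-closed subfield of a Hahn field $\R((\mathfrak{M}))$ and contains the divisible group $\mathfrak{M}$ of monomials. Restricted analytic functions act through their Taylor series. For $\nn\in\mathfrak{M}$, all the monomials of $\log\nn$ are greater than $1$~\cite{DMM97,DMM01}. A real closed subfield of $\T$ that contains $\R$ and is closed under restricted analytic functions is an elementary substructure in the language of $\R_{\mathrm{an}}$~\cite{DMM94}, hence in $L_0$.
\end{itemize}

\section{Integration of Semi-Algebraic Functions}\label{sec:sa}

The semi-algebraic sets produced in Section~\ref{sec:approx} grow with the required precision. We therefore need a running time that is polynomial in the description as well as in $b$, whereas the bit complexity bound of~\cite{LMS} concerns a fixed description. We start from a quadrature rule that does not depend on the integrand.

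\begin{lemma}\label{lem:quad}
Given $b\geq1$, one can compute in time polynomial in $b$ rational nodes $t_j\in(0,1)$ and rational weights $\omega_j$, $O(b^2)$ in number, with the following property. If $h$ is holomorphic on the strip $0<\operatorname{Re}z<1$, omits the values $2$ and $3$, and maps $(0,1)$ into $[0,1]$, then
\[
\Big|\int_0^1h(t)\,dt-\sum_j\omega_jh(t_j)\Big|\leq2^{-b}.
\]
\end{lemma}
\begin{proof}
Let $t\in(0,1)$ and $\delta(t)=\min\{t,1-t\}$. The open disc with centre $t$ and radius $\delta(t)$ lies in the strip, and $|h(t)|\leq1$. By Schottky's theorem~\cite[Ch.~XII]{Conway}, $|h|$ is at most an absolute constant $\Lambda\geq1$ on the concentric disc of radius $\delta(t)/2$.

Discard the two end intervals of length $2^{-b-2}$, at a cost of at most $2^{-b-1}$. For $1\leq i\leq b+1$, split $[2^{-i-1},2^{-i}]$ and its reflection about $1/2$ into four equal parts each. On every part $J$ we have $\delta\geq4|J|$, so Cauchy's estimate gives $|h^{(r)}|\leq r!\,\Lambda(2|J|)^{-r}$. Hence, the polynomial that interpolates $h$ at $r$ equally spaced points of $J$ is within $\Lambda2^{-r}$ of $h$ on $J$. Take $r=b+1+\lceil\log_2\Lambda\rceil$, and use the integrals of the Lagrange basis polynomials as weights.
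\end{proof}

Let $g:[0,1]^N\to[0,1]$ be given by a description of its graph. We write the coordinates of the graph as $(x,y,z)\in\R^{N-1}\times\R\times\R$. Let $Q_1,\dots,Q_s$ be the non-zero polynomials in the description, and set
\[
Q=(z-2)(z-3)\prod_iQ_i,\qquad Q^*=\frac{Q}{\gcd(Q,\partial_zQ)},\qquad D=\operatorname{lc}_z(Q)\operatorname{Res}_z(Q^*,\partial_zQ^*).
\]
Up to sign, $Q^*$ is the product of the distinct irreducible factors of $Q$ that involve $z$. Thus, $D(x,y)$ is a non-zero polynomial. The set
\begin{equation}\label{eq:E}
E=\{(x,y)\in\R^N\,|\,D(x,y+\mathrm{i}\eta)=0\text{ for some }\eta\in\R\}
\end{equation}
has a finite fibre over almost every $x$, so its interior is empty.

\begin{lemma}\label{lem:strip}
If the segment $\{x\}\times(a,a')\subseteq[0,1]^N$ does not meet $E$, then $g(x,\cdot)$ extends from $(a,a')$ to a holomorphic function on the strip $a<\operatorname{Re}y<a'$ that omits $2$ and $3$.
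\end{lemma}
\begin{proof}
The strip is simply connected, and $D(x,\cdot)$ has no zero on it. Thus, the roots of $Q^*(x,y,\cdot)$ are holomorphic functions $\zeta_1(y),\dots,\zeta_d(y)$ that are pairwise distinct at every point. The constants $2$ and $3$ are among them. Each $\zeta_j$ is a root of exactly one irreducible factor of $Q^*$, which is the same throughout the strip. The factors of $Q$ that do not involve $z$ divide $D$. Hence, each $Q_i$ vanishes on $\zeta_j$ either everywhere or nowhere.

The graph of $g$ has empty interior, so $Q$ vanishes on it. Therefore, for any $y_0\in(a,a')$, we have $g(x,y_0)=\zeta_j(y_0)$ for some $j$. The function $\overline{\zeta_j(\bar y)}$ is also a root and agrees with $\zeta_j$ at $y_0$, so $\zeta_j$ is real on $(a,a')$. All the $Q_i$ have constant signs along this real branch, and thus $g(x,\cdot)=\zeta_j$ on $(a,a')$. Since $\zeta_j$ is neither of the roots $2$ and $3$, it never meets them.
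\end{proof}

Take a cylindrical decomposition adapted to $E$ and to $(0,1)^N$. Its open cells in the cube avoid $E$ and cover the cube up to a null set. Each has the form $\Gamma=\{(x,y)\,|\,x\in A,\ a(x)<y<a'(x)\}$. For each node $t_j$, define $g_{\Gamma,j}:[0,1]^{N-1}\to[0,1]$ by
\begin{equation}\label{eq:gj}
g_{\Gamma,j}(x)=(a'(x)-a(x))\,g\big(x,a(x)+t_j(a'(x)-a(x))\big)
\end{equation}
for $x\in A$, and by $0$ elsewhere. Algorithm~\ref{alg:int} integrates these functions separately, because their sum may have exponential degree.

\begin{algorithm}
\caption{Integration of a semi-algebraic function.}\label{alg:int}
\small
\begin{algorithmic}[1]
\Require A description of the graph of $g:[0,1]^N\to[0,1]$, and $b\geq1$.
\Ensure Returns a rational number within $2^{-b}$ of $\int g$.
\Function{Integrate}{$N,g,b$}
\If{$N=0$}
\State \Return the number $g$ within $2^{-b}$, found by bisection
\EndIf
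\State Compute $E$ by Eq.~\ref{eq:E}
\State $\mathcal{C}\gets$ the open cells in $(0,1)^N$ of a decomposition adapted to $E$ and $(0,1)^N$
\State $(t_j,\omega_j)_j\gets$ the rule of Lemma~\ref{lem:quad} for $b+1$
\State $b'\gets b+1+\lceil\log_2(1+|\mathcal{C}|\sum_j|\omega_j|)\rceil$
\State \Return $\sum_{\Gamma\in\mathcal{C}}\sum_j\omega_j\cdot{}$\Call{Integrate}{$N-1,g_{\Gamma,j},b'$}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sa}
Algorithm~\ref{alg:int} is correct. For fixed $N$, it takes time polynomial in $b$ and in the length of the description. The same bound holds for computing the volume of a semi-algebraic subset of $[0,1]^N$ within $2^{-b}$.
\end{proposition}
\begin{proof}
We use induction on $N$. The case $N=0$ follows from (F1). For $N\geq1$, Lemmas~\ref{lem:quad} and~\ref{lem:strip} give, for every cell $\Gamma$ and every $x$ in its base,
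\[
\Big|\int_{a(x)}^{a'(x)}g(x,y)\,dy-\sum_j\omega_jg_{\Gamma,j}(x)\Big|\leq2^{-b-1}(a'(x)-a(x)).
\]
After integrating in $x$ and summing over the cells, the error is at most $2^{-b-1}$. The recursive calls add at most $2^{-b-1}$.

Greatest common divisors and resultants in a fixed number of variables take polynomial time. The functions $a$ and $a'$ are the infimum and the supremum of the fibres of $\Gamma$. Hence, Eq.~\ref{eq:gj} defines the graph of $g_{\Gamma,j}$ from the descriptions of $\Gamma$ and $g$ with a bounded number of quantifiers. By (F1), one call does polynomial work and makes polynomially many calls on inputs of polynomial size. The depth of the recursion is $N$. For volumes, let $g$ be an indicator function.
\end{proof}

\section{From Definable Sets to Semi-Algebraic Sets}\label{sec:approx}

One cannot simply replace $\exp$ by a polynomial in a definition. At $x=2^{-b}$, the term $e^{1/x}$ has exponentially many digits, and a quantified variable may be larger still. Moreover, an equation may be nearly satisfied far from any of its solutions. This section shows that every definable set has a definition free of both defects.

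\subsection{Removing the Exponential}

For $\R_{\mathrm{an},\exp}$, the following lemma is due to van den Dries, Macintyre, and Marker (see~\cite{DMM94,MM}). We need it without real parameters and without further analytic functions.

\begin{lemma}\label{lem:log}
Every definable set is defined by a quantifier-free formula of $L_0\cup\{\log\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

Fix a monomial $X>\R$ of $\T$, which plays the role of $2^b$. Let $\mathfrak{G}$ be the group of the monomials that lie between $X^{-k}$ and $X^k$ for some $k\in\mathbb{N}$, and set
\begin{align*}
\Oc&=\{f\in\T\,|\,|f|\leq X^k\text{ for some }k\in\mathbb{N}\},\\
\mm&=\{f\in\T\,|\,|f|\leq X^{-k}\text{ for all }k\in\mathbb{N}\},\\
K&=\T\cap\R((\mathfrak{G})).
\end{align*}
Then $\mm$ is an ideal of the ring $\Oc$, and $K$ is a subfield of $\Oc$. Since $\T$ is truncation-closed, $\Oc=K\oplus\mm$. Let $\tau:\Oc\to K$ be the projection. We apply $\tau$, $\log$, and $\arctan$ to tuples componentwise, and we write $S(\T)$ for the interpretation in $\T$ of a definable set $S$.

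\begin{lemma}\label{lem:K}
The following statements hold.
\begin{enumerate}
\item[(i)] $K$ is an elementary $L_0$-substructure of $\T$ and is closed under $\log$.
\item[(ii)] A subset of $\Oc$ that is definable with parameters in $\T$ is contained in $(-X^k,X^k)$ for some $k\in\mathbb{N}$.
\item[(iii)] A formula without parameters that holds of $X$ in $\T$ holds of all sufficiently large real numbers.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Both $\T$ and $\R((\mathfrak{G}))$ are real closed subfields of $\R((\mathfrak{M}))$ that are closed under restricted analytic functions. So is $K$, and (F5) applies. A positive $f\in K$ has the form $s\nn(1+\varepsilon)$ with $s\in\R_{>0}$, $\nn\in\mathfrak{G}$, and $\varepsilon\in K$ infinitesimal. Both $\log s$ and $\log(1+\varepsilon)$ are in $K$. The monomials of $\log\nn$ are greater than $1$, and they are at most $X$ because $|\log\nn|\leq X$. Hence, $\log f\in K$.

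(ii) We may assume that the set has a non-zero element. The absolute values of its elements are bounded by $e^X$, so they have a supremum $s$ by o-minimality. One of them exceeds $s/2$, and thus $s\in\Oc$.

(iii) The set of the real solutions is not bounded above, since the same bound would hold in $\T$. By o-minimality, it contains a half-line $(X_0,+\infty)$.
\end{proof}

\begin{lemma}\label{lem:normal}
For every definable $S\subseteq\R^d$, there are $k\in\mathbb{N}$ and an integer polynomial $P$ such that $\Phi(x,y)=P(x,y,\log y,\arctan y)$ satisfies
\[
S=\{x\in\R^d\,|\,\Phi(x,y)=0\text{ for some }y\in\R^k_{>0}\}.
\]
Moreover, for every $x\in S(\T)\cap K^d$ there is $y\in K^k_{>0}$ with $\Phi(x,y)=0$.
\end{lemma}
\begin{proof}
Take the formula of Lemma~\ref{lem:log}. By Lemma~\ref{lem:K}(i), it has the same truth value in $K$ and in $\T$ at each point of $K^d$. Name its subterms by existentially quantified variables. This leaves an $L_0$-formula and some equations $t=\log s$. Make the $L_0$-formula existential by (F2), and name the subterms again. For $0\leq t\leq1$, the equation $s=\exp t$ means $s>0\land t=\log s$. After case distinctions, we obtain an existential formula built by $\land$ and $\lor$ from polynomial equations, strict polynomial inequalities, and conditions of the forms $s>0\land t=\log s$ and $s>0\land t=\arctan s$.

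Write each quantified variable as a difference of two positive ones. With a new positive variable $y_i$ each time, replace $p>0$ by $p=y_i$, and $s>0\land t=\log s$ by $s=y_i\land t=\log y_i$; do the same for $\arctan$. Finally, merge conjunctions by sums of squares and disjunctions by products. Each step is an equivalence in $\R$, in $\T$, and in $K$.
\end{proof}

\subsection{Polynomial Bounds}

Although $\Rel$ is not polynomially bounded, this normal form obeys polynomial bounds once the point is allowed to move slightly.

\begin{lemma}\label{lem:bounds}
Let $S$ and $\Phi$ be as in Lemma~\ref{lem:normal}. There are positive integers $\alpha$ and $\beta$ such that, for all sufficiently large real $X$:
\begin{enumerate}
\item[(a)] if $\|x\|\leq X$ and $B(x,1/X)\subseteq S$, then $\Phi(x',y)=0$ for some $x'\in B(x,1/X)$ and $y\in[X^{-\alpha},X^\alpha]^k$;
\item[(b)] if $\|x'\|\leq2X$, $y\in[X^{-\alpha},X^\alpha]^k$, and $|\Phi(x',y)|\leq X^{-\beta}$, then $B(x',1/X)$ meets $S$.
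\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:K}(iii), it suffices to prove both statements in $\T$ for the monomial $X$.

(a) Let $x$ satisfy the hypothesis. Let $R(x)$ be the infimum of the $R\geq1$ such that $\Phi$ has a zero in $B(x,1/X)\times[1/R,R]^k$. Since $\tau x\in B(x,1/X)\subseteq S(\T)$, there is $y\in K^k_{>0}$ with $\Phi(\tau x,y)=0$. All the $y_i$ and $1/y_i$ lie in $K\subseteq\Oc$. Hence, $R(x)$ exists and belongs to $\Oc$. By Lemma~\ref{lem:K}(ii), a single $\alpha$ satisfies $R(x)<X^\alpha$ for all such $x$.

(b) Consider the pairs $(x',y)$ in the stated ranges for which $B(x',1/X)$ does not meet $S(\T)$. We have $\tau y_i>0$ and $y_i/\tau y_i\in1+\mm$, so $\log y_i-\log\tau y_i\in\mm$. Also, $\arctan y_i-\arctan\tau y_i\in\mm$. All the arguments of $P$ lie in $\Oc$, and therefore
\[
\Phi(x',y)-\Phi(\tau x',\tau y)\in\mm.
\]
The value $\Phi(\tau x',\tau y)$ belongs to $K$, and it is not zero because $\tau x'\notin S(\T)$. Thus, $\Phi(x',y)\notin\mm$, i.e., $1/\Phi(x',y)\in\Oc$. By Lemma~\ref{lem:K}(ii), a single $\beta$ satisfies $|\Phi(x',y)|>X^{-\beta}$ for all these pairs.
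\end{proof}

\begin{proposition}\label{prop:approx}
Fix a definable $S\subseteq\R^d$. For every sufficiently large integer $p$, one can compute in time polynomial in $p$ a description of a semi-algebraic set $S_p$ such that, with $r=2^{1-p}$,
\[
\{x\,|\,\|x\|\leq2^p\text{ and }B(x,r)\subseteq S\}\subseteq S_p\subseteq S^r.
\]
\end{proposition}
\begin{proof}
Let $X=2^p$. Split $[X^{-\alpha},X^\alpha]$ into $2\alpha p$ intervals $[2^j,2^{j+1}]$. Each lies within $y_0/3$ of its midpoint $y_0$. For $i\geq1$, the $i$-th Taylor coefficients of $\log$ and $\arctan$ at $y_0$ are rational and have absolute values at most $y_0^{-i}$. The constant terms can be approximated in polynomial time. So, for any fixed $\gamma$, we can compute piecewise polynomials with rational coefficients and degree $O(p)$ that are within $X^{-\gamma}$ of $\log$ and $\arctan$.

Substituting them in $\Phi$ gives a function $\tilde\Phi$. On the ranges of Lemma~\ref{lem:bounds}(b), the derivatives of $P$ are bounded by a fixed power of $X$. Hence, a suitable $\gamma$ gives $|\tilde\Phi-\Phi|\leq X^{-\beta}/2$ there. Let $S_p$ consist of the $x$ with $\|x\|\leq X$ such that
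\[
\exists x'\in B(x,1/X)\ \ \exists y\in[X^{-\alpha},X^\alpha]^k\quad|\tilde\Phi(x',y)|\leq X^{-\beta}/2.
\]
The two inclusions follow from the two parts of Lemma~\ref{lem:bounds}. With $2k$ further variables for the values of the piecewise polynomials, this formula has polynomial length and a fixed number of variables. By (F1), its quantifiers can be eliminated in polynomial time.
\end{proof}

\section{Evaluating the Significativity}\label{sec:main}

\subsection{Unbounded Densities}

Improper integrals cannot be handled by truncating the domain. For instance, $b$ bits of $\int_2^\infty dx/(x\log^2x)$ would require a cut-off of size $\exp(2^b)$. We change variables instead. A primitive of the integrand would be the ideal new variable, but it need not be definable. The next lemma shows that an approximate primitive always is.

\begin{lemma}\label{lem:primitive}
Let $w\geq0$ be a definable function of $(x,y)\in\R^{N-1}\times\R$. There is a constant $C$ such that $\{w>0\}$ is the union of a null set and finitely many disjoint definable open cells, each of which carries a definable $C^1$ function $F$ with $w\leq\partial_yF\leq Cw$.
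\end{lemma}
\begin{proof}
See Appendix~\ref{app:primitive}.
\end{proof}

\begin{proposition}\label{prop:straight}
Let $w:\R^N\to\R_{\geq0}$ be definable and integrable. There are finitely many definable maps $\phi_i:(0,1)^N\to\R^N$ and bounded definable functions $h_i:(0,1)^N\to\R_{\geq0}$ such that, for every Borel function $\chi\geq0$,
\[
\int_{\R^N}\chi\,w=\sum_i\int_{(0,1)^N}(\chi\circ\phi_i)\,h_i.
\]
\end{proposition}
\begin{proof}
We use induction on $N$; for $N=0$, $w$ is a definable constant. Let $N\geq1$. We may assume that $\{w>0\}$ is a single cell of Lemma~\ref{lem:primitive}. On the fibre over $x$, the function $F(x,\cdot)$ is strictly increasing, and its total increment $G(x)$ is at most $C\int w(x,y)\,dy$. Hence, $G$ is finite outside a definable null set. Put $G=0$ on that set and outside the base of the cell. Then $G$ is definable and integrable.

When $G(x)>0$ and $0<u<1$, let $y(x,u)$ be the point at which $F(x,\cdot)$ exceeds its infimum by $uG(x)$. Let $h(x,u)\in[0,1]$ be the value of $w/\partial_yF$ at $(x,y(x,u))$. When $G(x)=0$, put $y(x,u)=h(x,u)=0$. Both functions are definable, and substitution in each fibre gives
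\[
\int_{\R^N}\chi\,w=\int_{\R^{N-1}}\Big(\int_0^1\chi(x,y(x,u))\,h(x,u)\,du\Big)G(x)\,dx.
\]
Let $\psi_i$ and $g_i$ be the maps and the functions that the induction hypothesis gives for $G$. Then $\phi_i(v,u)=(\psi_i(v),y(\psi_i(v),u))$ and $h_i(v,u)=g_i(v)\,h(\psi_i(v),u)$ are as required.
\end{proof}

\subsection{The Main Theorem}

We can now combine the three propositions.

\begin{theorem}\label{thm:main}
Fix functions $\sigma:\R^N\to\R$ and $w:\R^N\to\R_{\geq0}$ that are definable without parameters in $(\R,+,\cdot,<,\exp,\arctan)$, with $w$ integrable. There is a deterministic algorithm that, given $c\in\mathbb{Q}$ and $b\geq1$, returns $q\in\mathbb{Q}$ with
\begin{equation}\label{eq:main}
\rho^w_\sigma(c-2^{-b})-2^{-b}\leq q\leq\rho^w_\sigma(c+2^{-b})+2^{-b}
\end{equation}
in time polynomial in $b$ and in the length of $c$.
\end{theorem}
\begin{proof}
Take $\phi_i$ and $h_i$ from Proposition~\ref{prop:straight}, and a positive integer $L$ that bounds all the $h_i$. Then $\rho^w_\sigma(c)$ is $L$ times the sum over $i$ of the volumes of the sets
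\[
S(c)=\{(u,t)\in(0,1)^{N+1}\,|\,Lt<h_i(u)\text{ and }\sigma(\phi_i(u))<c\}.
\]
Fix $i$. The sets $S(c)$ increase with $c$ and are the sections of a definable set $S\subseteq\R^{N+2}$. Apply Proposition~\ref{prop:approx} to $S$, with $2^p\geq|c|$ and $r=2^{1-p}$. Let $A$ be the section of $S_p$ at $c$, intersected with $[0,1]^{N+1}$. By monotonicity in $c$,
\[
\{z\,|\,B(z,r)\subseteq S(c-r)\}\subseteq A\subseteq S(c+r)^r.
\]
Lemma~\ref{lem:tube}, applied to the sets $S(c)$ and to their complements, gives a constant $C$, independent of $c$ and $p$, such that
\[
V(S(c-r))-Cr\leq V(A)\leq V(S(c+r))+Cr.
\]
By Proposition~\ref{prop:sa}, we can compute $V(A)$ within $r$ in time polynomial in $p$ and in the length of $c$. Let $q$ be $L$ times the sum of the results over $i$. Then $\rho^w_\sigma(c-r)-C'r\leq q\leq\rho^w_\sigma(c+r)+C'r$ for a constant $C'$. It suffices to take $p=b+\lceil\log_2(1+|c|)\rceil+p_0$ for a suitable constant $p_0$.
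\end{proof}

\begin{corollary}\label{cor:periods}
The integral of every integrable definable function on $\R^N$ is polynomial-time computable. In particular, so are:
\begin{enumerate}
\item[(i)] $\rho_{\sigma,n}(c)$, for every definable agreement measure $\sigma$ and every fixed definable number $c$;
\item[(ii)] the real and the imaginary parts of every exponential period over the algebraic numbers.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the positive and to the negative part of the function, with $\sigma=0$ and threshold $1$. For (i), integrate $N!\,\mathbf{1}_{\Delta\cap\{\sigma<c\}}$. By~\cite[Theorem~0.1]{CHH}, the numbers in (ii) are, up to sign, volumes of compact sets definable in $(\R,+,\cdot,<,\exp,\sin|_{[0,1]})$ with real algebraic parameters. These parameters and the restricted sine are definable in $\Rel$.
\end{proof}

\subsection{Exact Thresholds and Agreement Scales}

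Eq.~\ref{eq:main} allows an error in the threshold because $\rho^w_\sigma$ may have jumps. For the usual measures this error can be absorbed. Call $\sigma$ \emph{logarithmic} if it is given by a term of $L_0\cup\{\log\}$. This covers all the expressions built from rational constants, arithmetic operations, roots, minima, maxima, and logarithms.

\begin{lemma}\label{lem:holder}
If $\sigma$ is logarithmic and is not constant on any non-empty open subset of $\Delta$, then $\rho_{\sigma,n}$ is H\"older continuous.
\end{lemma}
\begin{proof}
We work in $\T$. For a cube $B=B(x,1/X)\subseteq\Delta(\T)$, let $o(x)$ be the supremum of $\min\{1,|\sigma(x')-\sigma(x'')|\}$ over $x',x''\in B$. Suppose that $o(x)\in\mm$. Since $\sigma(K^N)\subseteq K$ and $K\cap\mm=\{0\}$, the function $\sigma$ is constant on $B\cap K^N$. This set contains $\tau x+X^{-1}s$ for all real $s\in[-1/2,1/2]^N$, so it contains a product of $N$ infinite sets. By induction on $N$ and the fibre dimension formula, a level set of $\sigma$ that contains such a product has dimension $N$. It therefore has interior points. This contradicts the hypothesis, which is a first-order statement.

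Hence, $1/o(x)\in\Oc$ for every such cube. By Lemma~\ref{lem:K}(ii) and~(iii), there is $k\geq1$ such that, for all large real $X$, the oscillation of $\sigma$ exceeds $X^{-k}$ on every cube of radius $1/X$ in $\Delta$. Thus, for any $c$, the set $\{x\in\Delta\,|\,c\leq\sigma(x)<c+X^{-k}\}$ contains no such cube. Lemma~\ref{lem:tube}, applied to the complements of these sets, bounds their volumes by $C/X$. So $\rho_{\sigma,n}(c+\delta)-\rho_{\sigma,n}(c)=O(\delta^{1/k})$ uniformly in $c$.
\end{proof}

\begin{corollary}\label{cor:scale}
Fix $n\geq2$ and a bounded measure $\sigma$ that satisfies the hypotheses of Lemma~\ref{lem:holder}; for instance, Cohen's $\kappa$, Scott's $\pi$, $\IA$, or, for $n=2$, Yule's $Y$. The following tasks take time polynomial in $b$ and in the length of the input:
\begin{enumerate}
\item[(i)] given $c\in\mathbb{Q}$, compute $\rho_{\sigma,n}(c)$ within $2^{-b}$;
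\item[(ii)] given a rational level $\lambda\in(0,1)$, find $c\in\mathbb{Q}$ with $|\rho_{\sigma,n}(c)-\lambda|\leq2^{-b}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The four measures are bounded and logarithmic. On the interior of $\Delta$, the measures $\kappa$, $\pi$, and $Y$ are analytic and not constant. The measure $\IA$ is the maximum of two such functions, namely the ratios of the mutual information to the two marginal entropies. So none of the four is constant on an open set.

For (i), run the algorithm of Theorem~\ref{thm:main} with $kb+O(1)$ bits, where $1/k$ is the H\"older exponent. For (ii), bisect an interval that contains the range of $\sigma$ in its interior. Evaluate $\rho_{\sigma,n}$ at the midpoint within $2^{-b-2}$, and stop if the result is within $2^{-b-1}$ of $\lambda$. Otherwise, the result tells which half contains a solution of $\rho_{\sigma,n}(c)=\lambda$. By H\"older continuity, the search stops after $O(b)$ steps.
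\end{proof}

\section{The Limits of the Result}\label{sec:limits}

\subsection{O-Minimality Is Not Enough}

The index is well defined for measures that are definable in any o-minimal structure. Corollary~\ref{cor:periods} is unlikely to hold in that generality, even for measures that are easy to evaluate. Recall that $\#\mathrm{P}_1$ is the class of the $\#\mathrm{P}$ functions with unary input~\cite{Valiant}, and that $\mathrm{FP}$ is the class of the polynomial-time computable functions. The proof below combines the encoding of Friedman and Ko~\cite{Friedman,Ko} with Mandelbrojt's idea of splitting a smooth function into two quasianalytic ones, which was brought into o-minimality in~\cite{RSW}.

\begin{theorem}\label{thm:hard}
Unless $\#\mathrm{P}_1\subseteq\mathrm{FP}$, there is a measure $\sigma$ on $2\times2$ probability matrices such that:
\begin{enumerate}
\item[(i)] $\sigma$ is definable in an o-minimal expansion of the real field;
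\item[(ii)] $\sigma$ can be evaluated within $2^{-b}$ at rational matrices in polynomial time;
\item[(iii)] $\rho_{\sigma,2}(1/2)$ is not polynomial-time computable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a function in $\#\mathrm{P}_1\setminus\mathrm{FP}$. After padding, it has the form $a_\ell=\sum_{0\leq j<2^\ell}\chi(\ell,j)$, where $\chi(\ell,j)\in\{0,1\}$ is computable in time polynomial in $\ell$. Let
\[
f_\ell(u)=\sum_{j\in\mathbb{Z}}\chi(\ell,j\bmod2^\ell)\,e^{-(2^\ell u-j)^2}.
\]
This entire function has period $1$, and $\int_0^1f_\ell=\sqrt{\pi}\,2^{-\ell}a_\ell$. For $|\operatorname{Im}u|\leq2^{-\ell}$, we have $|f_\ell(u)|\leq e(1+\sqrt\pi)<8$. Hence, $|f_\ell^{(k)}|\leq8\,k!\,2^{\ell k}$ on $\R$.

Set $\ell_0=1$ and $\ell_{i+1}=2^{2^{\ell_i+2}}$. For $\epsilon\in\{0,1\}$, let $I_\epsilon$ be the union of the integer intervals $[\ell_i,\ell_{i+1})$ with $i\equiv\epsilon\pmod2$, and define
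\[
F_\epsilon=\sum_{\ell\in I_\epsilon}2^{-\ell^2}f_\ell,\qquad\mu_k=\sum_{\ell\in I_\epsilon}2^{\ell k-\ell^2}.
\]
Then $|F_\epsilon^{(k)}|\leq8\,k!\,\mu_k$. The sequence $(\mu_k)$ is increasing, and it is log-convex by the Cauchy--Schwarz inequality. For such a sequence, the theorem of Rolin, Speissegger, and Wilkie~\cite{RSW} states that $F_\epsilon|_{[0,1]}$ is definable in an o-minimal structure provided that
\begin{equation}\label{eq:DC}
\sum_k\frac{\mu_k}{(k+1)\mu_{k+1}}=+\infty.
\end{equation}
Let $i\equiv\epsilon\pmod2$, $s=\ell_{i+1}$, and $t=\ell_{i+2}$, so that $I_\epsilon$ avoids $[s,t)$. For $s\leq k\leq t-2$, we have $\mu_k\geq1$. The terms of $\mu_{k+1}$ with $\ell<s$ sum to at most $2^{s-1}\mu_k$, and those with $\ell\geq t$ sum to at most $1$. Thus, $\mu_{k+1}\leq2^s\mu_k$, and these values of $k$ contribute at least $2^{-s}\log(t/(s+1))\geq1$ to the series. This proves Eq.~\ref{eq:DC}.

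For a probability matrix $M$, let
\[
u=\frac{M(1,1)}{M(1,1)+M(1,2)},\qquad v=\frac{M(2,2)}{M(2,1)+M(2,2)},\qquad\sigma_\epsilon(M)=v+\frac u2-\frac{F_\epsilon(u)}{32}.
\]
Since $|F_\epsilon'|<16$, this measure increases with both the sensitivity $u$ and the specificity $v$. It satisfies (i). It also satisfies (ii), because $b$ bits of $F_\epsilon(u)$ involve $O(b)$ values of $\ell$ and, for each of them, $O(b)$ values of $j$.

For a uniform matrix, $u$ and $v$ are independent and uniform on $[0,1]$. As $0\leq F_\epsilon\leq8$, we get $\rho_{\sigma_\epsilon,2}(1/2)=\frac14+\frac1{32}\int_0^1F_\epsilon$. If both these numbers were polynomial-time computable, so would be $\theta=\sum_\ell2^{-\ell^2-\ell}a_\ell$. Since $0\leq a_j\leq2^j$,
\[
a_\ell\leq2^{\ell^2+\ell}\Big(\theta-\sum_{j<\ell}2^{-j^2-j}a_j\Big)\leq a_\ell+\frac12.
\]
Hence, $O(\ell^2)$ bits of $\theta$ would give $a_1,\dots,a_\ell$ in turn, in polynomial time. So one of $\sigma_0$ and $\sigma_1$ satisfies (iii).
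\end{proof}

\subsection{Finding the Algorithm}

Theorem~\ref{thm:main} is unconditional, but it provides one algorithm for each pair $\sigma,w$. The next result identifies what is needed to produce this algorithm automatically.

\begin{proposition}\label{prop:uniform}
An algorithm as in Theorem~\ref{thm:main} can be computed from formulas defining $\sigma$ and $w$ if and only if the theory of $\Rel$ is decidable.
\end{proposition}
\begin{proof}
Our algorithm is determined by finitely many formulas and integers. These are the cells, the functions, and the constants of Lemma~\ref{lem:primitive}; the bound $L$; the polynomial $P$, the exponents, and a lower bound on $X$ in Lemma~\ref{lem:bounds}; and the bound $\nu$ in Lemma~\ref{lem:tube}. The properties required of them are first-order sentences, since a definable set is null exactly when its interior is empty. If the theory is decidable, they can be found by enumeration.

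Conversely, given a sentence $\varphi$, let $\sigma=0$ and let $w$ be the indicator function of $\{x\in[0,1]\,|\,\varphi\}$. The output for $c=1$ and $b=2$ decides $\varphi$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the distribution function of a fixed definable statistic under a fixed definable density can be evaluated deterministically, in the sense of Eq.~\ref{eq:main}, in time polynomial in the number of digits. For $\kappa$, $\pi$, $Y$, and $\IA$ with a fixed number of classes, this gives the significativity over probability matrices, and the boundaries of any scale based on it, with guaranteed errors. Theorem~\ref{thm:hard} indicates that the particular language matters, and not only its o-minimality.

Our results are complexity bounds, and we make no claim of practical speed: the exponents come from repeated quantifier elimination and are large. It would be useful to know whether the exponent can be bounded in terms of the dimension alone, or whether the quasi-linear time of~\cite{LMS} can be reached. We have not addressed the exact value of the index over confusion matrices, nor general Pfaffian extensions of the real field.

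\appendix

\section{Proof of Lemma~\ref{lem:log}}\label{app:log}

We follow the embedding argument of~\cite{DMM94}. Take two tuples, in two models of the theory of $\Rel$, that satisfy the same quantifier-free formulas of $L_0\cup\{\log\}$. By compactness, it suffices to show that they satisfy the same formulas.

The tuples generate isomorphic $(L_0\cup\{\log\})$-substructures. By Zorn's lemma, extend this isomorphism to a maximal isomorphism $\iota:F\to F'$ between such substructures. If $F$ is closed under $\exp$, then $\iota$ preserves $\exp$ because it preserves $\log$, and (F3) ends the proof.

Suppose that $t\in F$ and $e^t\notin F$. No $s\in F$ satisfies $e^t\asymp s$. Otherwise, $t-\log|s|$ would be bounded by an integer, its exponential would lie in $F$, and so would $e^t$.

For positive $s\in F$, the order between $e^t$ and $s$ is the order between $t$ and $\log s$. Hence, $e^{\iota t}$ realises the image of the cut of $e^t$ over $F$. By the o-minimality of $T_0$, the map $\iota$ extends to an $L_0$-embedding of the $L_0$-structure $E$ generated by $F$ and $e^t$, with $e^t\mapsto e^{\iota t}$.

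By (F4), every positive element of $E$ has the form $se^{qt}u$, where $s\in F_{>0}$, $q\in\mathbb{Q}$, $u\in E$, and $1/k\leq u\leq k$ for some integer $k$. Its logarithm is $\log s+qt+\log u$. Since $\log|_{[1/k,k]}$ belongs to $L_0$, this element lies in $E$, and the extension preserves $\log$. This contradicts the maximality of $\iota$.\qed

\section{Proof of Lemma~\ref{lem:primitive}}\label{app:primitive}

We first argue at one point of an arbitrary model, adapting Rosenlicht's argument for Hardy fields~\cite{Rosenlicht} to arbitrary cuts and to non-archimedean fields of constants.

Inside a model of the theory of $\Rel$, let $M$ be an elementary substructure and let $y\notin M$. Let $H$ be the definable closure of $M\cup\{y\}$. Its elements are the values at $y$ of the functions that are definable with parameters in $M$. By o-minimality, these functions are $C^1$ near $y$, and two of them that agree at $y$ agree near $y$. Thus, differentiation at $y$ is a derivation $g\mapsto g'$ of $H$, and its field of constants is $M$.

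For $g\neq0$, write $g^\dagger=g'/g$. Call $g\in H$ \emph{new} if no $s\in M$ satisfies $g\asymp s$. A new element is not constant, so $g^\dagger\neq0$.

\begin{lemma}\label{lem:hopital}
If $g\in H$ is new and $h\in H$ satisfies $h\preceq1$, then $h'\prec g^\dagger$.
\end{lemma}
\begin{proof}
We may assume that $g>0$. By the exchange property, $h=\eta(g)$ for a function $\eta$ definable over $M$. Hence, $h'/g^\dagger=g\,\eta'(g)$. Suppose that $|\eta(g)|\leq k$ and $|g\,\eta'(g)|\geq1/k$ for a positive integer $k$. Then $\eta$ is $C^1$ and satisfies both inequalities on an interval around $g$ whose endpoints are in $M\cup\{+\infty\}$. Since $g$ is new, this interval contains $[g,\lambda g]$ for every positive integer $\lambda$. The mean value theorem for $t\mapsto\eta(e^t)$ gives
\[
2k\geq|\eta(\lambda g)-\eta(g)|\geq\frac{\log\lambda}{k},
\]
which is false for large $\lambda$.
\end{proof}

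\begin{lemma}\label{lem:asymptotic}
For every non-zero $f\in H$, there is $F\in H$ with $F'\asymp f$.
\end{lemma}
\begin{proof}
If $f\asymp s\in M$, take $F=sy$. So assume that $f$ is new. By (F3), $f$ is the value of a term in $y$ and in elements of $M$. Let $E$ be the $L_0$-structure generated by $M$, $y$, and the values of the finitely many subterms.

The field $E$ is closed under the derivation. Indeed, $y'=1$, $(e^z)'=z'e^z$, and $(\log z)'$ is $z'/z$ or $0$. For a function $G$ of $L_0$ and a tuple $z$ in $H$, take a cell of $\R_0$, definable without parameters, that contains $z$ and on which $G$ is the restriction of a $C^1$ function $\tilde G$ of $L_0$ on an open set. As a function of $y$, the tuple $z$ stays in this cell near $y$. Hence, $G(z)'=\sum_i(\partial_i\tilde G)(z)\,z_i'$. The claim follows by induction on terms.

Next, the elements $g^\dagger$, for $g\in E$ new, fall into finitely many $\asymp$-classes. Otherwise, (F4) would give new elements $g_i$ whose logarithmic derivatives lie in pairwise distinct classes, integers $e_i$ not all zero, and $s\in M$ such that $u=s\prod_ig_i^{e_i}\asymp1$. Then $u'\asymp u^\dagger=\sum_ie_ig_i^\dagger\asymp g_j^\dagger$ for some $j$, against Lemma~\ref{lem:hopital}.

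We can therefore choose a new $g_0\in E$ for which $g_0^\dagger$ is minimal under $\preceq$. Let $g_1=f/g_0^\dagger\in E$. If $g_1\asymp s\in M$, then $F=s\log|g_0|$ satisfies $F'=sg_0^\dagger\asymp f$. Otherwise, $g_1$ is new, and $h=g_0^\dagger/g_1^\dagger\preceq1$ by minimality. For $F=g_1h$, Lemma~\ref{lem:hopital} gives
\[
F'=g_1g_1^\dagger h+g_1h'=f\Big(1+\frac{h'}{g_0^\dagger}\Big)\asymp f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primitive}]
Consider the following conditions on $(x,y)$:
\begin{itemize}
\item $w(x,y)>0$;
\item $y\neq\theta(x)$, for each definable function $\theta$;
\item $\partial_yF(x,y)$ does not exist or lies outside $[w(x,y),Cw(x,y)]$, for each definable function $F$ and each positive integer $C$.
\end{itemize}
Suppose that they all hold at a point of some model. Let $M$ be the definable closure of $x$. It is an elementary substructure, and $y\notin M$. Lemma~\ref{lem:asymptotic} gives a definable function $F$ with $\partial_yF(x,y)\asymp w(x,y)$. A suitable integer multiple of $F$ violates the third condition.

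By compactness, finitely many of the conditions are already inconsistent. Hence, every real point of $\{w>0\}$ lies on one of finitely many definable graphs, or satisfies $w\leq\partial_yF\leq Cw$ for one of finitely many definable functions $F$ and a common $C$. Decompose $\{w>0\}$ into cells on which these functions are $C^1$ and one of the alternatives holds throughout. The cells that are not open are null, and no open cell lies in a graph.
\end{proof}

\end{document}
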